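# COMPLETE SETS OF EXPONENTIALLY CONVERGENT MODES FOR THE NORMALIZED LMS ALGORITHM IN HILBERT SPACE, FOR FULL RANK ERGODIC INPUTS AND ALMOST ALL GAINS

Claude

*Autonomous unpublished manuscript*

## Abstract

The homogeneous part of the normalized LMS algorithm is studied for a stationary ergodic input with positive definite covariance, in a separable Hilbert space of finite or infinite dimension. No mixing is assumed. For every gain $\mu\in(0,2)\setminus\{1\}$ outside a set of zero logarithmic capacity, the space is shown to have, with probability one, an input-dependent orthonormal basis of exponentially convergent initial errors. Their rates add up to $-\ln|1-\mu|$, and the tails of this sum satisfy dimension-free bounds. Every compact subset of $(0,2)\setminus\{1\}$ of zero capacity is the exceptional set of some input, whereas an arbitrarily small independent uniform dither of the gain removes all exceptions.

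## I. Introduction

Constant gain adaptive algorithms are usually analysed with finitely many parameters. Yet an impulse response may be infinitely long, and a kernel filter may work in a feature space of infinite dimension. We ask how much of the exponential convergence of the finite theory survives in such problems.

Let $H$ be a real separable Hilbert space of dimension $N\le\infty$. A prime denotes the adjoint, so that $u'v$ is the inner product. A parameter $w^*\in H$ is to be estimated from nonzero regressors $X_k\in H$ and observations $y_k=X_k'w^*$. The normalized LMS algorithm of Nagumo and Noda [2] is

$$w_{k+1}=w_k+\mu\,(y_k-X_k'w_k)\frac{X_k}{\|X_k\|^2},\qquad 0<\mu<2. \tag{1}$$

With $u_k=X_k/\|X_k\|$, the error $v_k=w_k-w^*$ satisfies

$$v_n=\Phi_nv_0,\qquad \Phi_n=T_{n-1}\cdots T_0,\qquad T_k=I-\mu u_ku_k'. \tag{2}$$

We call $v_0$ *exponentially convergent* if $\limsup n^{-1}\ln\|\Phi_nv_0\|<0$. Ergodic sequences are understood to be stationary and indexed by all the integers.

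Bitmead and Anderson [1, Theorem 1] considered an ergodic delay line $X_k=(x_k,\dots,x_{k-N+1})'$ with $N<\infty$ and positive definite covariance. Put $G_n=\sum_{k=0}^{n-1}u_ku_k'$. For $v_0\neq0$ and every sufficiently long window $n$, they showed that with probability one all limit points of $k^{-1}\ln\|v_k\|$ lie between

$$\ln|1-\mu|\quad\text{and}\quad\frac1{2n}\ln(1-\bar\beta_n)<0,\qquad \bar\beta_n=\frac{\mu(2-\mu)}{(1+n\mu)^2}E\lambda_{\min}(G_n). \tag{3}$$

(The factor $\frac12$ comes from their proof, which estimates the squared norm.) Guo [3] later based stability on the conditional expectation of $G_n$. Explicit rates were found for independent regressors by Strohmer and Vershynin [4], and for periodic ones by Oswald and Zhou [5]. All these bounds rest on a least eigenvalue. For $N=\infty$ they give nothing, since $G_n$ has finite rank and $\|\Phi_n\|=1$ for all $n$.

The infinite-dimensional literature has accordingly concentrated on weaker conclusions. Kwapień and Mycielski [6] proved $v_n\to0$, with $\mu=1$, for independent identically distributed regressors and for deterministic unitary orbits with singular spectral measure. Jeong, Jorgensen, Kwon and Song [7] extended the latter result to other gains. Berthier, Bach and Gaillard [8] obtained polynomial rates under independence. Ruelle's multiplicative ergodic theorem [9] assigns a sequence of exponential rates to (2). It leaves open whether any rate is positive, and whether the associated vectors span $H$.

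We answer both questions for arbitrary ergodic inputs of full rank. The answers are affirmative except on a set of gains of zero capacity, and such a set can really occur. To our knowledge the affirmative answer is new even for independent regressors. Section II states the results, Section III draws some consequences for filtering, and Section IV concludes. Proofs are collected in the Appendix.

## II. Main Result

For a positive trace class operator $G$ with eigenvalues $\lambda_1(G)\ge\lambda_2(G)\ge\cdots$, write

$$\tau_j(G)=\sum_{i>j}\lambda_i(G)=\min_P\operatorname{tr}[(I-P)G],$$

the minimum being over orthogonal projections of rank $j$. Let $R=E[u_0u_0']$, which has trace one. We say that $R$ is positive definite if $v'Rv>0$ for all $v\ne0$. When second moments exist, this is equivalent to the same property of $E[X_0X_0']$.

Let $\sigma_1(n)\le\sigma_2(n)\le\cdots\le1$ be the singular values of $\Phi_n$; at most $n$ of them differ from one. For $\mu\ne1$ the *rates*

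$$\gamma_j=\gamma_j(\mu)=-\lim_{n\to\infty}n^{-1}\ln\sigma_j(n),\qquad \gamma_1\ge\gamma_2\ge\cdots\ge0, \tag{4}$$

exist with probability one and are nonrandom (Lemma 1 below). Call a gain $\mu\ne1$ *exceptional* if, with positive probability, the exponentially convergent errors are not dense in $H$.

A Borel set has *zero capacity* if no compact subset of it carries a probability measure $\omega$ whose potential $\int\ln|y-z|^{-1}d\omega(y)$ is bounded above in $z$. Such a set has Hausdorff dimension zero, and in particular Lebesgue measure zero. See [10] for background.

**Theorem 1:** Let $\{X_k\}$ be an ergodic sequence of nonzero vectors in $H$, with $R$ positive definite. The exceptional gains form a Borel set of zero capacity, which is empty if $N<\infty$. For every nonexceptional $\mu\in(0,2)\setminus\{1\}$ the following hold.

(i) With probability one, $H$ has an orthonormal basis $\{f_j\}$, depending on the input, such that

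$$\lim_{n\to\infty}n^{-1}\ln\|\Phi_nf_j\|=-\gamma_j<0\quad\text{for every }j. \tag{5}$$

The exponentially convergent errors are exactly the finite linear combinations of these *modes* $f_j$.

(ii) The rates satisfy

$$\sum_j\gamma_j=-\ln|1-\mu|. \tag{6}$$

(iii) Let $\hat G_n=E[G_n\mid X_{-1},X_{-2},\dots]$. For all $n\ge1$ and $0\le j<N$,

$$\sum_{i>j}\gamma_i\ge-\frac1{2n}\ln(1-\beta_{n,j}),\qquad \beta_{n,j}=\frac{\mu(2-\mu)}{(1+(n-1)\mu)^2}E\tau_j(\hat G_n). \tag{7}$$

In the opposite direction, for all $0<\nu<2$ and $0\le j<N$,

$$\int_0^\nu\sum_{i>j}\gamma_i(\mu)\,\frac{d\mu}{\mu(2-\mu)}\le\frac{\pi^2\nu}{4(2-\nu)}\,\tau_j(R). \tag{8}$$

If $N<\infty$, the bound (7) for the slowest rate $\gamma_N$ also holds at $\mu=1$.

**Proof:** See parts (i)–(iv) of the Appendix.

For $N<\infty$ the theorem contains (3). Since $\tau_j$ is concave, $\beta_{n,N-1}\ge\bar\beta_n$, so the case $j=N-1$ of (7) gives the right end of (3). The left end follows from (6), which for finite $N$ is just the familiar determinant identity. The conditioning in (7) follows Guo [3].

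For $N=\infty$, a countable union of finite-dimensional subspaces cannot fill $H$. Exponential convergence of every initial error is therefore impossible, and density takes its place. We do not claim an exponential rate for a $v_0$ prescribed in advance, although (i) and $\|\Phi_n\|\le1$ show that it converges to zero.

The right side of (8) involves only the covariance, with no window length, mixing coefficient or dimension. It is also of the correct order. For independent regressors, (7) with $n=1$ shows that the left side of (8) is at least $\nu\tau_j(R)/2$. The two bounds then differ by a factor less than five whenever $\nu\le1$.

The proof has two main steps. First, a suitably scaled $j$-th exterior power of $\Phi_n^{-1}$ is again a product of relaxed projections. Its decay rate is $-\ln|1-\mu|-\gamma_1-\dots-\gamma_j$, and the modes are complete exactly when this remainder tends to zero. Second, the product is a polynomial in $\mu$, contractive on the disc $|1-\mu|\le1$, and it has a diagonal entry whose slope at $\mu=0$ has mean $-n\tau_j(R)$. This slope controls the remainder at most other gains.

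Both steps have classical ancestors. For a single operator, deducing completeness from a trace or determinant identity goes back to Livšic; see [11, Ch. V]. Frostman proved that the Möbius shifts of an inner function are Blaschke products outside a set of zero capacity [12, Ch. II]. Together these ideas handle unitary orbits, where the products $u_k'u_i$ are nonrandom. A general ergodic input has no such scalar inner function. The use of subharmonicity for Lyapunov exponents is due to Herman [13] and to Craig and Simon [14].

The next result shows that "zero capacity" is the right condition.

**Theorem 2:** Let $K\subset(0,2)\setminus\{1\}$ be a nonempty compact set of zero capacity. There is an input satisfying the hypotheses of Theorem 1, with $N=\infty$, whose exceptional set is exactly $K$. For $\mu\in K$, no nonzero initial error is exponentially convergent.

A designer who does not know the law of the input can nevertheless avoid every exception.

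**Theorem 3:** Let the input be as in Theorem 1, and let $\mu\in(0,2)$ be arbitrary. Replace the gain at time $k$ by $\mu a_k$. Here the $a_k\in(0,1]$ are independent and identically distributed, are independent of the input, and have a density of bounded variation, for example the uniform density on $[1-\varepsilon,1]$.

Then (i) holds, with modes depending also on $\{a_k\}$. Part (ii) holds with right side $-E\ln|1-\mu a_0|$, and (7) holds with $\beta_{n,j}$ multiplied by $Ea_0$. Moreover

$$\sum_{i>j}\gamma_i\le C\,\tau_j(R)\ln\frac2{\tau_j(R)},\qquad 0\le j<N, \tag{9}$$

where $C$ depends only on $\mu$ and the law of $a_0$.

Theorems 2 and 3 are proved in parts (v) and (vi) of the Appendix.

## III. Performance Implications

**(a) Filters Without Truncation.** A finite delay line neglects the tail of the impulse response, which causes the bias discussed in [1]. Fix $0<\rho<1$ and take instead

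$$X_k=(x_k,\rho x_{k-1},\rho^2x_{k-2},\dots)'\in\ell^2. \tag{10}$$

This is an infinite version of the exponential tap weighting used in [15]. Every impulse response $\{h_i\}$ with $\sum h_i^2\rho^{-2i}<\infty$ is then modelled exactly.

Suppose that the scalar sequence $\{x_k\}$ satisfies the hypotheses of [1] for every finite length, so that its spectral measure has infinite support. If $v'X_0=0$ with probability one, the function $\sum v_i\rho^iz^i$ vanishes on that support. It is holomorphic for $|z|<1/\rho$, so $v=0$. Also $X_k\ne0$ with probability one, by the ergodic theorem. Thus Theorems 1 and 3 apply to (10) with no further assumption.

**(b) Measurement Noise.** An error in $y_k$ adds a multiple of $u_k$ to $v_{k+1}$. Let $\mu\neq1$ be nonexceptional and let $\gamma_j>\gamma_{j+1}$. Let $P$ project onto the first $j$ modes of the algorithm started at time $k+1$. Identity (18) below gives

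$$E\|(I-P)u_k\|^2\le\frac2{\mu(2-\mu)}\sum_{i>j}\gamma_i. \tag{11}$$

So the direction of each disturbance splits into a part forgotten at rate at least $\gamma_j$ and a remainder controlled by (8). This does not give a bounded input/bounded output property when $N=\infty$, since the rates then tend to zero.

**(c) Speed of the Individual Modes.** With dither, the $j$ fastest modes take all of the total rate except the amount (9), however long the filter and however strongly dependent the input. Under weak dependence, the upper and lower bounds determine the order of the individual rates.

**Corollary 1:** Let $N=\infty$ and let the hypotheses of Theorem 1 hold. Let the gain be either dithered as in Theorem 3, or constant and outside a suitable set of zero capacity.

1. If $\{X_k\}$ is $M$-dependent and $\lambda_j(R)=j^{-\alpha+o(1)}$ with $\alpha>1$, then $\gamma_j=j^{-\alpha+o(1)}$.
2. If $X_k$ is given by (10) with independent fair signs $x_k=\pm1$, then $\gamma_j^{1/j}\to\rho^2$.

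**Proof:** See part (vii) of the Appendix.

## IV. Conclusion

Ergodicity and a positive definite covariance, the hypotheses of [1], yield a complete set of exponentially convergent modes in any separable Hilbert space, for all gains outside a set of zero capacity. The quantity $-\ln|1-\mu|$, which appears in [1] as a limit on speed, is then the total rate shared among the modes. Exceptional gains occur only in infinite dimension, and dither removes them.

We have not settled whether independent regressors can have exceptional gains, or whether the logarithm in (9) is necessary. The undithered gain $\mu=1$ with $N=\infty$ has also been left aside.

## V. Appendix: Proofs

In parts (i)–(iv) we treat two cases together. The gain is $\mu_k=\mu a_k$, where either $a_k\equiv1$ and $\mu\ne1$, or $\{a_k\}$ is as in Theorem 3. In both cases $\{(X_k,a_k)\}$ is ergodic, each $T_k=I-\mu_ku_ku_k'$ is invertible with probability one, and

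$$0<\ell:=-E\ln|1-\mu_0|<\infty.$$

Statements about sample paths hold with probability one.

### (i) Rates and Modes

The following lemma is a case of the multiplicative ergodic theorem [9]. We include a proof, based on the method of Raghunathan [16]. Put $\gamma_{N+1}=0$ if $N<\infty$, and call $j\ge1$ a *gap* if $\gamma_j>\gamma_{j+1}$.

**Lemma 1:** The limits (4) exist with probability one and in mean, are nonrandom, and satisfy $\sum\gamma_j\le\ell$. If $j$ is a gap, the subspace

$$F_j=\{v:\ \limsup n^{-1}\ln\|\Phi_nv\|\le-\gamma_j\}$$

has dimension $j$, and $\liminf n^{-1}\ln\|\Phi_nv\|\ge-\gamma_{j+1}$ for all $v\notin F_j$.

**Proof:** Taking determinants on the span of $u_0,\dots,u_{n-1}$ gives

$$\prod_i\sigma_i(n)=\prod_{k<n}|1-\mu_k|. \tag{12}$$

The sequence $\ln\|\wedge^j\Phi_n^{-1}\|=-\sum_{i\le j}\ln\sigma_i(n)$ is subadditive, and it lies between $0$ and $-\sum_{k<n}\ln|1-\mu_k|$. Kingman's subadditive ergodic theorem gives the first assertion.

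Fix a gap $j$ and $0<\varepsilon<1$. Since the rates are summable, there is a gap $d\ge j$ with $\gamma_{d+1}\le\varepsilon$. Let $g_1>\dots>g_r$ be the distinct values among $\gamma_1,\dots,\gamma_{d+1}$. For large $n$ and $p<r$, let $\Pi_p(n)$ be the spectral projection of $(\Phi_n'\Phi_n)^{1/2}$ belonging to those $\sigma_i(n)$ with $\gamma_i=g_p$. Put $\Pi_r(n)=I-\sum_{p<r}\Pi_p(n)$.

We have $|1-\mu_n|\,\|\Phi_nv\|\le\|\Phi_{n+1}v\|\le\|\Phi_nv\|$, and $|1-\mu_n|=e^{o(n)}$ because $\ell<\infty$. Let $p<q$ and $\{n_1,n_2\}=\{n,n+1\}$. A unit vector $v$ in the range of $\Pi_p(n_1)$ then satisfies

$$e^{-ng_q+o(n)}\|\Pi_q(n_2)v\|\le\|\Phi_{n_2}v\|\le e^{-ng_p+o(n)}.$$

Taking adjoints where necessary, we obtain

$$\|\Pi_q(n)\Pi_p(n+1)\|\le e^{-n|g_p-g_q|+o(n)},\qquad p\ne q. \tag{13}$$

Let $P(n)$ be the sum of the $\Pi_p(n)$ with $g_p\ge\gamma_j$. It has rank $j$ and does not depend on $\varepsilon$. By (13), the differences

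$$P(n+1)-P(n)=(I-P(n))P(n+1)-P(n)(I-P(n+1))$$

are exponentially small. Hence $P(n)$ converges in norm to a projection $P_j$ of rank $j$. If $P_jv\ne v$, the inequality $\|\Phi_nv\|\ge\sigma_{j+1}(n)\|(I-P(n))v\|$ gives the asserted lower limit.

It remains to show that the range of $P_j$ lies in $F_j$. Put $\theta_p=(1-\varepsilon)\max(\gamma_j-g_p,0)$ and $V_n=\sum_pe^{n\theta_p}\Pi_p(n)$. Then

$$V_nV_{n+1}^{-1}=\sum_pe^{-\theta_p}\Pi_p(n)\Pi_p(n+1)+\sum_{p\ne q}e^{n\theta_q-(n+1)\theta_p}\Pi_q(n)\Pi_p(n+1).$$

The first sum has norm at most one, by orthogonality. The second is exponentially small by (13), since $|\theta_p-\theta_q|\le(1-\varepsilon)|g_p-g_q|$. So there is a finite random $B$ with $\|V_nV_m^{-1}\|\le B$ for all large $n$ and all $m\ge n$. As $V_m^{-1}P(m)=P(m)$, letting $m\to\infty$ gives $\|V_nP_j\|\le B$.

Now $g_p+\theta_p\ge(1-\varepsilon)\gamma_j$ for $p<r$, and $\theta_r\ge(1-\varepsilon)(\gamma_j-\varepsilon)$. Therefore

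$$\|\Phi_nP_j\|\le B\|\Phi_nV_n^{-1}\|\le e^{-n(1-\varepsilon)(\gamma_j-\varepsilon)+o(n)}.$$

Letting $\varepsilon\to0$ completes the proof. ∎

From now on count $0$ as a gap, with $F_0=\{0\}$. The spaces $F_j$ are nested. If $i<j$ are consecutive gaps, every $v\in F_j\setminus F_i$ has rate exactly $\gamma_j$. A vector in none of the $F_j$ has rate zero. Thus the set $S$ of exponentially convergent errors is the union of the $F_j$.

Choosing orthonormal bases of the $F_j$ successively gives vectors $f_1,f_2,\dots$ with rates $\gamma_1,\gamma_2,\dots>0$, whose linear span is $S$. Part (i) of Theorem 1 is therefore equivalent to $\bar S=H$.

A superscript $(k)$ will denote the same objects for the algorithm started at time $k$. They are measurable functions of $\{(X_i,a_i):i\ge k\}$, and $F_j^{(k+1)}=T_kF_j^{(k)}$.

### (ii) A Criterion for Completeness

Fix $j$. Let $Q_k$ be the orthogonal projection of $\wedge^jH$ onto $\wedge^j(u_k^\perp)$; for $j=0$ it is the number 1. The operator $\wedge^jT_k^{-1}$ equals $1$ on the range of $Q_k$ and $(1-\mu_k)^{-1}$ on its orthogonal complement. Hence $(1-\mu_k)\wedge^jT_k^{-1}=I-\mu_kQ_k$, and

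$$\Xi_n:=(I-\mu_0Q_0)\cdots(I-\mu_{n-1}Q_{n-1})=\Big[\prod_{k<n}(1-\mu_k)\Big]\wedge^j\Phi_n^{-1}. \tag{14}$$

It follows that

$$D_j:=\ell-\gamma_1-\dots-\gamma_j=-\lim_{n\to\infty}n^{-1}E\ln\|\Xi_n\|. \tag{15}$$

Let $\xi$ be the wedge product of an orthonormal basis of a $j$-dimensional subspace with projection $P$. Since $Q_k=\wedge^j(I-u_ku_k')$, a Gram determinant gives

$$\|Q_k\xi\|^2=1-\|Pu_k\|^2=\|(I-P)u_k\|^2. \tag{16}$$

Now let $j$ be a gap, and let $\xi^{(k)}$ be such a wedge product for $F_j^{(k)}$. Then $(I-\mu_kQ_k)\xi^{(k+1)}=\pm c_k\xi^{(k)}$, where $\{c_k\}$ is ergodic and $|1-\mu_k|\le c_k\le1$. By (14),

$$c_0\cdots c_{n-1}=\|\Xi_n\xi^{(n)}\|=\frac{\prod_{k<n}|1-\mu_k|}{\|(\wedge^j\Phi_n)\xi^{(0)}\|}.$$

The denominator is at least $\prod_{i\le j}\sigma_i(n)$, and by Hadamard's inequality it is at most $\prod_{i\le j}\|\Phi_nf_i\|$. Both products equal $\exp[-n(\gamma_1+\dots+\gamma_j)+o(n)]$. The ergodic theorem gives $-E\ln c_0=D_j$, and so

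$$nD_j=-E\ln\|\Xi_n\xi^{(n)}\|\quad\text{for every }n\ge1. \tag{17}$$

For $n=1$, using (16), this reads

$$D_j=-\tfrac12E\ln\big[1-\mu_0(2-\mu_0)\|(I-P_j^{(1)})u_0\|^2\big]. \tag{18}$$

**Lemma 2:** $\bar S=H$ with probability one if and only if $\inf_jD_j=0$, that is, $\sum\gamma_j=\ell$.

**Proof:** The infimum is unchanged if $j$ is restricted to gaps. If $\bar S=H$, then (18) and dominated convergence show that it is zero.

Conversely, suppose that it is zero. By (18) and stationarity, $u_k\in\bar S^{(k+1)}$ for every $k$. A subspace containing $u_k$ is invariant under both $T_k$ and $T_k^{-1}$. Hence $\bar S^{(k)}=T_k^{-1}\bar S^{(k+1)}=\bar S^{(k+1)}$, and $\bar S$ contains every $u_k$ with $k\ge0$.

By the ergodic theorem, $n^{-1}\sum_{k<n}(u_k'v)^2\to v'Rv$ for all $v$ in a countable dense set. Since $\|u_k\|=1$, this holds for all $v$ simultaneously. A vector orthogonal to $\bar S$ therefore has $v'Rv=0$, and is zero. ∎

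If $N<\infty$, then $D_N=0$ by (12), so no gain is exceptional.

### (iii) Upper Bound on the Slow Rates

We now vary $\mu$. The substitution $s=(2-\mu)/\mu$ maps the disc $|1-\mu|<1$ onto the half plane $\operatorname{Re}s>0$. For a Borel measure $\omega$ on the gains $(0,2)$, define

$$\kappa(\omega)=\sup_{c>0}\frac1c\int\ln\frac{s+c}{|s-c|}\,d\omega. \tag{19}$$

We use only measures with $\kappa(\omega)<\infty$. These have no atoms, so the point $\mu=1$ can be ignored.

**Lemma 3:** Let $\psi$ be a real polynomial with $\psi(0)=1$, with derivative $-b$ at $0$, and with $|\psi(\mu)|\le1$ for $|1-\mu|\le1$. Then $-\int\ln|\psi|\,d\omega\le\kappa(\omega)\,b$.

**Proof:** Put $\chi(s)=\psi(2/(1+s))$, and let $\zeta_1,\dots,\zeta_r$ be its zeros in $\operatorname{Re}s>0$, counted with multiplicity. For real $s>0$, the Poisson–Jensen formula gives

$$-\ln|\chi(s)|=\sum_{p=1}^r\frac12\ln\Big(1+\frac{4s\operatorname{Re}\zeta_p}{|s-\zeta_p|^2}\Big)+\frac1\pi\int_{\mathbb R}\frac{s}{s^2+y^2}\ln\frac1{|\chi(iy)|}\,dy.$$

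Multiply by $s/2$ and let $s\to\infty$. The left side tends to $b$. The integrand is nonnegative, so monotone convergence gives $b=b_0+b_1+\dots+b_r$, where

$$b_0=\frac1{2\pi}\int_{\mathbb R}\ln\frac1{|\chi(iy)|}\,dy,\qquad b_p=\operatorname{Re}\zeta_p\quad(p\ge1).$$

Since $|s-\zeta_p|\ge|s-b_p|$, the same formula yields

$$-\ln|\chi(s)|\le\frac{2b_0}s+\sum_{p=1}^r\ln\frac{s+b_p}{|s-b_p|}.$$

Letting $c\to0$ in (19) and using Fatou's lemma gives $\int(2/s)\,d\omega\le\kappa(\omega)$. Integrating the last display now proves the lemma. ∎

Let $\xi$ be the wedge product of the first $j$ orthonormal eigenvectors of $R$, and take $\psi(\mu)=\xi'\Xi_n\xi$. For complex $\mu$, the factor $I-\mu a_kQ_k$ is normal, with spectrum in $\{1,\ (1-a_k)+a_k(1-\mu)\}$. It is thus a contraction when $|1-\mu|\le1$, and Lemma 3 applies with $b=\sum_{k<n}a_k\|Q_k\xi\|^2$.

By (16), $Eb\le n\tau_j(R)$. Since $|\psi|\le\|\Xi_n\|\le1$, Tonelli's theorem, Fatou's lemma and (15) give

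$$\int D_j(\mu)\,d\omega\le\kappa(\omega)\,\tau_j(R). \tag{20}$$

Suppose that $\omega$ is a probability measure under which $s$ lies in an interval $[s_0,s_1]\subset(0,\infty)$. The integrand in (19) is at most $4c/s_0$ if $c\le s_0/2$, at most $\ln3$ if $c\ge2s_1$, and at most $\ln(3s_1/|s-c|)$ otherwise. Hence

$$\kappa(\omega)\le C(s_0,s_1)\max\Big\{1,\ \sup_c\int\ln\frac1{|s-c|}\,d\omega\Big\}. \tag{21}$$

Take $a_k\equiv1$ and $N=\infty$. By Lemma 2 the exceptional set is $\{\mu\ne1:\inf_jD_j(\mu)>0\}$, which is Borel by (15). Suppose that a compact subset carried a probability measure $\omega$ with potential bounded above. The map $\mu\mapsto s$ is bi-Lipschitz on compact subintervals, so $\kappa(\omega)<\infty$ by (21). As $\tau_j(R)\to0$, (20) would give $\int\inf_jD_j\,d\omega=0$, a contradiction. So the exceptional set has zero capacity, and Lemma 2 gives (5) and (6).

For (8), put $s_0=(2-\nu)/\nu$ and take $d\omega=|ds|/s=2\,d\mu/[\mu(2-\mu)]$ on $s\ge s_0$. The integral in (19) is then $\Lambda(c/s_0)$, where

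$$\Lambda(t)=\int_0^t\ln\frac{1+y}{|1-y|}\,\frac{dy}y.$$

This increasing function is convex on $[0,1]$, with $\Lambda(1)=\pi^2/4$ and $\Lambda(\infty)=\pi^2/2$. Hence $\Lambda(t)\le\pi^2t/2$, and $\kappa(\omega)\le\pi^2/(2s_0)$. Since $\sum_{i>j}\gamma_i\le D_j$, (8) follows from (20).

### (iv) Lower Bound on the Slow Rates

We apply the energy argument of [1] to the product (14). For a unit vector $\xi$, put $\eta_n=\xi$, $\eta_k=(I-\mu_kQ_k)\eta_{k+1}$ and $e_k=\sqrt{\mu_k}\,\|Q_k\eta_{k+1}\|$, for $0\le k<n$. Then

$$1-\|\eta_0\|^2=\sum_k(2-\mu_k)e_k^2\ge(2-\mu)\sum_ke_k^2.$$

From $\xi-\eta_{k+1}=\sum_{i>k}\mu_iQ_i\eta_{i+1}$ we get $\sqrt{\mu_k}\,\|Q_k\xi\|\le e_k+\mu\sum_{i>k}e_i$. The matrix acting on $(e_i)$ here has row and column sums at most $1+(n-1)\mu$, so its norm obeys the same bound. Consequently

$$\|\Xi_n\xi\|^2\le1-\frac{2-\mu}{(1+(n-1)\mu)^2}\sum_{k<n}\mu_k\|Q_k\xi\|^2. \tag{22}$$

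Let $j$ be a gap and take $\xi=\xi^{(n)}$. The projection $P_j^{(n)}$ depends only on times $n$ and later. By (16) and the independence of the $a_k$,

$$E\sum_{k<n}\mu_k\|Q_k\xi^{(n)}\|^2=\mu\,Ea_0\;E\operatorname{tr}[(I-P_j^{(n)})G_n]\ge\mu\,Ea_0\;E\tau_j\big(E[G_n\mid X_n,X_{n+1},\dots]\big).$$

Now (17), (22) and Jensen's inequality bound $D_j$ below as in (7), with the factor $Ea_0$, but with conditioning on the future.

Apply this bound to the reversed sequence $\{(X_{n-1-k},a_{n-1-k})\}$. That sequence is ergodic and has the same $G_n$. It also has the same rates, because its $k$-step transition operator has the law of $\Phi_k'$. Its future is the past of the original sequence. So, for every gap $j$,

$$D_j\ge-\frac1{2n}\ln(1-\beta_{n,j}Ea_0).$$

Between consecutive gaps the left side is affine in $j$ and the right side is convex, so the inequality holds there as well. When the modes are complete, every $j<N$ lies between two gaps and $D_j=\sum_{i>j}\gamma_i$. This proves (7).

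Finally let $N<\infty$ and $\mu_k\equiv1$. Inequality (22) holds for any orthogonal projections, so we may apply it to the $u_ku_k'$ on successive blocks of length $n$. Conditioning on the past and using Jensen's inequality gives $E\ln\|\Phi_{in}v\|\le\frac i2\ln(1-\beta_{n,N-1})$ for each fixed unit vector $v$, the value $-\infty$ being allowed. The average of $\ln\|\Phi_{in}v\|$ over the unit sphere is at least $\ln\|\Phi_{in}\|-C(N)$. Kingman's theorem then gives (7) for $\gamma_N\in[0,\infty]$. This completes the proof of Theorem 1. ∎

### (v) Proof of Theorem 2

We combine the classical covering map example for Frostman's theorem with Clark's correspondence between inner functions and rank one perturbations [17]. Three standard facts are used; see [12, Chs. I, II] and [18, Ch. 2].

- The radial limits of a nonconstant bounded holomorphic function on the unit disc $\mathbb D$ lie in a given compact set of zero capacity only on a Lebesgue null set.
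- The Poisson integral of a positive singular measure tends radially to infinity almost everywhere with respect to that measure. In particular, an inner function with no zero radial limit is a Blaschke product.
- (Lindelöf) A bounded holomorphic function on a Jordan domain cannot have different limits along two curves ending at the same boundary point.

Let $K_1=\{1-\mu:\mu\in K\}$. Let $\varphi:\mathbb D\to\mathbb D\setminus K_1$ be the universal covering map with $\varphi(0)=0$ and positive derivative at $0$. By uniqueness it has real Taylor coefficients. No radial limit of a covering map lies in its image, so $\varphi$ is inner by the first fact.

The Herglotz representation of $(1+\varphi)/(1-\varphi)$ now gives a singular probability measure $m$ on the circle, symmetric under conjugation, with

$$\frac1{1-\varphi(z)}=\int\frac{dm(\zeta)}{1-z\zeta}. \tag{23}$$

We claim that $m$ is purely atomic. By the second fact, it is carried by the points at which $\varphi$ has radial limit $1$. Choose a small lens $W=\{z\in\mathbb D:|z-1|<\varepsilon\}$ that misses $K_1$. Since $W$ is simply connected, each of the countably many components of $\varphi^{-1}(W)$ is the image of a holomorphic inverse branch $W\to\mathbb D$.

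A radius along which $\varphi\to1$ eventually stays in one such component. The corresponding branch then tends to the endpoint of that radius along a curve ending at $1$. By Lindelöf's theorem, each branch accounts for at most one endpoint. This proves the claim.

Let $H=\{h\in L^2(m):h(\bar\zeta)=\overline{h(\zeta)}\}$, a real Hilbert space with complexification $L^2(m)$. Let $U$ be multiplication by $\zeta$, and let $e$ be the constant function 1. Because $m$ is atomic, the strong closure of $\{U^k:k\in\mathbb Z\}$ is a closed subgroup of a countable product of circles. Choose $g$ from its Haar measure and set $X_k=gU^ke$.

This sequence is ergodic, since rotation of a compact abelian group by an element with dense powers is ergodic. If $v'Rv=0$, then by continuity $v$ is orthogonal to every $\zeta^k$, so $v=0$. Moreover

$$\Phi_n=gU^nA^ng^{-1},\qquad A=U^{-1}(I-\mu ee').$$

For $|z|<1$, the operator $U(A-zI)=(I-zU)-\mu ee'$ is a rank one perturbation of an invertible operator. By (23) it is invertible unless $\varphi(z)=1-\mu$, and in that case $z$ is an eigenvalue of $A$.

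If $\mu\in K$, then $A$ has no spectrum in $\mathbb D$. The spectral radius formula gives $\|\Phi_n^{-1}\|=\|A^{-n}\|=e^{o(n)}$. So no nonzero error is exponentially convergent, and necessarily $N=\infty$.

If $\mu\notin K\cup\{1\}$, put $t=1-\mu$. Then $t$ lies in the image of $\varphi$, so the inner function $(t-\varphi)/(1-t\varphi)$ has no zero radial limit. It is therefore a Blaschke product. Its zeros $z_i$ are simple, because $\varphi$ is a covering, and evaluation at $0$ gives $\prod|z_i|=|1-\mu|$.

The $z_i$ are distinct eigenvalues of $A$, so $(z_1\cdots z_j)^{-1}$ is an eigenvalue of $\wedge^jA^{-1}$. Hence $\gamma_1+\dots+\gamma_j\ge-\ln|z_1\cdots z_j|$, and so $\sum\gamma_j=\ell$. By Lemma 2, $\mu$ is not exceptional. ∎

### (vi) Proof of Theorem 3

We show that dither makes $D_j$ continuous in $\mu$, uniformly in $j$ and in the input. The idea that absolutely continuous noise limits cancellation in random products appears in [19, 20].

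Let $Y,Z$ be operators, not both zero. Let $L$ be the maximum of $\|Y+tZ\|$ over $t\in[0,2]$, and let $t_0$ be a point where the minimum is attained. For $t\in[0,2]$ we have $|t-t_0|\,\|Z\|\le2\|Y+tZ\|$ and $L\le\|Y+tZ\|+2\|Z\|$. Hence

$$0\le\ln L-\ln\|Y+tZ\|\le\ln(1+4/|t-t_0|).$$

The right side is bounded in $L^2(0,2)$ by an absolute constant $C_0$. For bounded probability densities $h,\tilde h$ on $(0,2)$, it follows that

$$\Big|\int\ln\|Y+tZ\|\,(h-\tilde h)(t)\,dt\Big|\le C_0\|h-\tilde h\|_2. \tag{24}$$

Below, $C$ denotes constants depending only on $\mu$ and the law of $a_0$. Let $h_\nu$ be the density of $\nu a_0$, for $\mu/2\le\nu\le\mu$. These densities are uniformly bounded, and bounded variation gives $\|h_\nu-h_\mu\|_1\le C(\mu-\nu)$. Thus $\|h_\nu-h_\mu\|_2\le C\sqrt{\mu-\nu}$.

The product $\Xi_n$ is affine in each $\mu_k$. Change the densities of $\mu_0,\dots,\mu_{n-1}$ from $h_\mu$ to $h_\nu$ one at a time. At each change apply (24), conditionally on the input and the other gains. All expectations are finite, since $\prod_{k<n}|1-\mu_k|\le\|\Xi_n\|\le1$. In total, $E\ln\|\Xi_n\|$ changes by at most $Cn\sqrt{\mu-\nu}$, and (15) gives

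$$D_j(\mu)\le D_j(\nu)+C\sqrt{\mu-\nu}. \tag{25}$$

Let $s_0=(2-\mu)/\mu$ and $0<\delta\le1$. Let $\omega$ be the law of $\nu=2/(1+s)$ when $s$ is uniform on $[s_0,s_0+\delta]$. Then $\mu/2\le\nu\le\mu$ and $\mu-\nu\le2\delta$. By (21) with $s_1=s_0+1$, we have $\kappa(\omega)\le C\ln(2/\delta)$. Integrating (25) and using (20),

$$D_j(\mu)\le C\tau_j(R)\ln(2/\delta)+C\sqrt\delta.$$

The choice $\delta=\tau_j(R)^2$ bounds $D_j$ by the right side of (9). For $N=\infty$ this tends to zero, and for $N<\infty$ we already have $D_N=0$. Lemma 2 gives completeness and $\sum\gamma_j=\ell$, and (9) follows. The lower bound was proved in part (iv). ∎

### (vii) Proof of Corollary 1

Fix a sequence of indices $j_k$. By (20), the series $\sum_kk^{-2}D_{j_k}(\mu)/\tau_{j_k}(R)$ is integrable for every $\omega$ with $\kappa(\omega)<\infty$. As in part (iii), it is therefore finite outside a set of zero capacity. Discard that set, the exceptional gains and the point $1$; their union still has zero capacity. For the remaining constant gains,

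$$D_{j_k}=O\big(k^2\tau_{j_k}(R)\big). \tag{26}$$

For dithered gains we use (9) in place of (26). Since the rates decrease, we also have

$$\frac{D_j-D_q}{q-j}\le\gamma_j\le\frac{D_p}{j-p},\qquad p<j<q. \tag{27}$$

In case 1, $u_M$ is independent of the past, so $\hat G_{M+1}\ge R$. By (7), $D_j$ is at least a constant multiple of $\tau_j(R)=j^{1-\alpha+o(1)}$. Using (26) with $j_k=2^k$, and the monotonicity of $D_j$, we get $D_j=j^{1-\alpha+o(1)}$. Apply (27) with $p=\lfloor j/2\rfloor$ and $q=\lceil j^{1+\varepsilon}\rceil$, and let $\varepsilon\to0$.

In case 2, $R=(1-\rho^2)\operatorname{diag}(1,\rho^2,\rho^4,\dots)$, so $\tau_j(R)=\rho^{2j}$. The first $j+1$ coordinates of $u_j$ are independent of the past. The compression of $\hat G_{j+1}$ to these coordinates therefore dominates that of $R$, and $\lambda_{j+1}(\hat G_{j+1})\ge(1-\rho^2)\rho^{2j}$. By (7), $D_j$ is at least a constant multiple of $(j+1)^{-3}\rho^{2j}$. Together with (26) for $j_k=k$, this gives $D_j^{1/j}\to\rho^2$. Apply (27) with $p=j-1$ and $q=2j$. ∎
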